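# Freestyle: A Formula for the Rademacher Averages of Pattern Families, and the Price of Computing Them

Claude

*Autonomous unpublished manuscript*

*"A miss is as good as a mile."* – English proverb

## Abstract

We show that the Empirical Rademacher Average (ERA) of the family of all itemsets is determined by one itemset and its parents. On every sample of $m$ transactions over $N$ items, $m$ times the ERA equals

$$\Lambda=\max_P\sum_{a\in P}\sqrt{\operatorname{supp}(P\setminus\{a\})-\operatorname{supp}(P)}$$

up to a factor $O(\log N)$, and this factor is optimal. A similar formula gives the expected supremum deviation for every distribution and sample size, and shows that sample frequencies are nearly instance-optimal estimates. The same structure leads to Freestyle, an algorithm that approximates the ERA within a factor $O(\alpha)$ in time $2^{O(\ell\log(2\alpha)/\alpha^2)}\operatorname{poly}(m,N)$, where $\ell$ is the maximum transaction length. Under the randomized Exponential Time Hypothesis, this trade-off is essentially optimal among all methods that bound the supremum deviation.

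## 1 Introduction

Mining patterns from a sample raises one basic question: how far are the observed frequencies from the true ones? The answer depends on the data, and a long line of work has tried to find out how.

Two kinds of answers are available. The first are combinatorial upper bounds, based on the VC-dimension [18] or on counting itemsets [19]. They are cheap and easy to interpret, but can be too large by polynomial factors. The second is simulation. MCRapper, by Pellegrina, Cousins, Vandin, and Riondato [17], computes Monte-Carlo estimates of the ERA by branch-and-bound. Its bounds are sharp, but it may take exponential time, and it does not explain which property of the data produced the result.

Two questions thus remain. What, in a dataset, determines the sampling error? And how much computation does a sharp bound on this error require?

Both answers involve *near misses*: transactions that contain all the items of a pattern except one. The near misses of the different items of a pattern are disjoint, and its sub-patterns can collect their fluctuations separately. This gives an easy lower bound on the error. Our main result is that, up to a logarithm, the error is never larger.

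**Contributions.**

- We characterize the ERA on every sample, for every downward-closed language of itemsets, within an optimal logarithmic factor (Thms. 4.1 and 4.2). A version holds for minima of arbitrary bounded functions.
- We characterize the expected supremum deviation of itemset frequencies under every distribution. No estimator does much better, even if it knows the probability of each transaction within a factor of two (Thm. 5.1).
- We present Freestyle, which trades time for a guaranteed approximation ratio (Thm. 4.5), and prove a matching conditional lower bound (Thm. 4.6). The algorithm rests on probabilistic discrepancy bounds, a direction proposed in [17].

## 2 Related Work

Sampling for itemset mining goes back to Toivonen [22]. Riondato and Upfal bounded the sample size through the VC-dimension [18] and through Massart's lemma [19]. Liberty et al. [14] showed that sampling is essentially space-optimal on worst-case datasets. None of these bounds is tight on each dataset. MCRapper and its hybrid variant [17] come with no bound on the time needed to reach a given approximation ratio. Later work [7, 16] sharpens the concentration inequalities around the ERA. We study the value of the ERA itself.

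Generic chaining characterizes Gaussian and Rademacher averages of any family within constant factors [2, 21], through an optimization over sequences of partitions of the whole family. Our formula loses a logarithm, but involves only pattern supports. Sums of square roots of probabilities are known to govern the family of *all* subsets of a discrete space [3, 8], and disjoint cells are a classical source of lower bounds, for example for convex sets [8]. To our knowledge, the converse for all itemset families and all distributions is new. Contraction bounds for $k$-fold maxima [10] involve worst-case samples. The support differences in our formula are the ones that define the $\delta$-free sets of Boulicaut et al. [5].

We borrow several tools. Gupta et al. [12] used greedy orders to decompose submodular functions; we bound the greedy steps by the ERA. The main proof chains mutual information bounds [1, 20, 23] along a Poisson channel [11]. A similar saving of a square root of a logarithm arises, by a different argument, in hypergraph sparsification [13]. Our notion of instance optimality follows Feldman et al. [9], and our hardness result builds on that of Chalermsook et al. [6] for induced matchings.

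## 3 Preliminaries

The letter $C$ denotes absolute constants, which may change between occurrences, and $A\lesssim B$ means $A\le CB$.

### 3.1 Poset families and patterns

Let $\mathcal I$ be a set of $N\ge1$ items, and let $L=\ln(N+1)$. Each item $a$ has a function $f_a:\mathcal X\to[0,1]$. For a pattern $P\subseteq\mathcal I$, let

$$f_P=\min_{a\in P}f_a,\qquad f_\emptyset=1,\qquad g_P=1-f_P .$$

A *language* $\mathcal L$ is a nonempty collection of patterns that is closed under taking subsets. The family $\mathcal F=\{f_P:P\in\mathcal L\}$ is a poset family in the sense of [17]. It is *binary* if every $f_a$ has values in $\{0,1\}$.

In the *itemset family*, transactions are subsets of $\mathcal I$, $f_a(x)=\mathbb 1(a\in x)$, and $\mathcal L$ contains all patterns. The support $\operatorname{supp}(P)$ is the number of sampled transactions that contain $P$.

### 3.2 Rademacher averages

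Let $\mathcal S=\{s_1,\dots,s_m\}$ be a bag of i.i.d. samples from $\mu$, and write $\|h\|^2=\sum_ih(s_i)^2$. For a vector $\sigma$ of independent uniform signs, the *discrepancy* of $P$ is $\Delta(P)=\sum_i\sigma_ig_P(s_i)$. The supremum deviation (SD) and the ERA are

$$\mathsf D=\max_{f\in\mathcal F}\Big|\frac1m\sum_if(s_i)-\mathbb E_\mu f\Big|,\qquad \hat{\mathsf R}=\mathbb E_\sigma\max_{f\in\mathcal F}\frac1m\sum_i\sigma_if(s_i)=\frac1m\mathbb E_\sigma\max_{P\in\mathcal L}\Delta(P).$$

We write $\mathsf D_m(\mu)=\mathbb E\,\mathsf D$, and use three standard facts [4, 15].

- **(F1)** (Massart) For $M$ vectors $h$ of norm at most $\rho$, $\mathbb E\max_h\langle\sigma,h\rangle\le\rho\sqrt{2\ln M}$.
- **(F2)** This maximum exceeds its mean by more than $\rho\sqrt{8\ln(1/\gamma)}$ with probability at most $\gamma$. The same holds for deviations below the mean [4, Thm. 8.6].
- **(F3)** With probability at least $1-\gamma$, $\mathsf D\le2\hat{\mathsf R}+3\sqrt{\ln(4/\gamma)/(2m)}$. Also, $\mathbb E\hat{\mathsf R}\le2\mathsf D_m(\mu)+m^{-1/2}$.

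## 4 Freestyle

We first give the formula, then the discrepancy bounds, and finally the algorithm and its optimality. Missing proofs are in App. A.1.

### 4.1 The near-miss index

The *gap* of an item $a\in P$ is the function $f_{P\setminus\{a\}}-f_P\ge0$. It is positive only where $a$ alone attains the minimum, so the gaps of a pattern have disjoint supports. Define the *score* of $P$ and the *near-miss index* of the sample as

$$\operatorname{sc}(P)=\sum_{a\in P}\|f_{P\setminus\{a\}}-f_P\|,\qquad\Lambda=\max_{P\in\mathcal L}\operatorname{sc}(P).$$

For itemsets, this is the formula in the abstract.

A pattern is *free* if all its gaps have positive norm. Let $d\le\min\{N,m\}$ be the largest size of a free pattern in $\mathcal L$. Deleting an item with zero gap does not change $f_P$ on the sample. Hence free patterns represent all the functions on the sample, and there are at most $(N+1)^d$ such functions.

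**Theorem 4.1.** *For every binary family and every sample,*

$$\frac{\Lambda}{2\sqrt2}\;\le\;m\hat{\mathsf R}\;\le\;C\Lambda\sqrt{\ln(N+1)\ln(d+1)}\;\le\;C\Lambda\ln(N+1).$$

*For real-valued families, the same lower bound holds, and $m\hat{\mathsf R}\le C\Lambda\sqrt{\ln(N+1)}\,\ln(d+1)$.*

The intuition for the binary bound is the following. We reveal, in random order, the transactions that support the pattern of maximum discrepancy. The squared rate at which we learn the *whole pattern* turns out to be at most $C\Lambda^2$ times the rate at which we learn *one* suitably drawn item of it. One item carries at most $L$ nats, and all the scales of a chaining argument must share this budget.

Neither side of the characterization can be improved. When each transaction misses at most one item, $m\hat{\mathsf R}=\sum_a\mathbb E\,\Delta(\{a\})_+\le\Lambda/2$ for the itemset family. At the other extreme we have the following.

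**Theorem 4.2.** *For every $J\ge1$, there is a sample with $N=m=4^J$ on which the itemset family has $m\hat{\mathsf R}\ge J\Lambda/(4\sqrt2)>0$.*

### 4.2 Discrepancy bounds

Let $T$ and $Q$ be disjoint, with $T\cup Q\in\mathcal L$. The *greedy order of $Q$ over $T$* starts from $T_0=T$ and sets $T_k=T_{k-1}\cup\{a_k\}$, where the unused item $a_k\in Q$ maximizes

$$r_k=\|g_{T_k}-g_{T_{k-1}}\|=\|(g_{a_k}-g_{T_{k-1}})_+\|.$$

Ties are broken by a fixed order on $\mathcal I$, and $T=\emptyset$ unless stated otherwise. The sequence $r_k$ is nonincreasing.

**Lemma 4.3.** *In every greedy order, (a) $r_k\le43\Lambda/k$, and (b) $\|g_{T\cup Q}-g_T\|\le43\sqrt{\Lambda r_1}$.*

For the rest of Sect. 4, consider the itemset family. For an itemset $T$ of size $K\ge1$, let $r(T)$ be the last increment in its greedy order. Define its *envelope* and *width* as

$$T^+=\{a\in\mathcal I:\|(g_a-g_T)_+\|\le r(T)\},\qquad w(T)=\|g_{T^+}-g_T\|.$$

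Both can be computed in polynomial time.

**Theorem 4.4.** *Every $T$ of size $K$ has $w(T)\lesssim\Lambda/\sqrt K$. If $T$ consists of the first $K$ items in the greedy order of $P$, then $T\subseteq P\subseteq T^+$, and thus $\|g_P-g_T\|\le w(T)$.*

*Proof.* Lemma 4.3(a) gives $r(T)\le43\Lambda/K$. Part (b), with $Q=T^+\setminus T$, then bounds $w(T)$. The greedy order of $T$ is a prefix of that of $P$, so every $a\in P\setminus T$ has $\|(g_a-g_T)_+\|\le r(T)$. ∎

Let $\ell$ be the maximum transaction length in $\mathcal S$, and $B=\ell+\lceil\log_2(m+1)\rceil$. Fewer than $e^B$ itemsets have positive support. By Hoeffding's inequality, with probability at least $1-\gamma$, all such $P$ of size at least $K$ satisfy

$$\Delta(P)\le\Delta(T)+w(T)\sqrt{2(B+\ln(1/\gamma))},$$

where $T$ is the greedy prefix of $P$. Unlike the bounds in [17], this one can be small for very frequent patterns.

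### 4.3 Algorithm

Freestyle stops the exploration at depth $K$ and uses the widths to account for all deeper patterns.

> **Algorithm 1: Freestyle**
>
> **Input:** sample $\mathcal S$, $\alpha\ge1$, $\gamma\in(0,1)$.
>
> 1. Draw $\sigma\in\{-1,1\}^m$ and set $K\gets\lceil B/\alpha^2\rceil$.
> 2. $\mathcal T\gets\{T:|T|\le K,\ \operatorname{supp}(T)>0\}\cup\{\mathcal I\}$.
> 3. $w\gets\max\{w(T):T\in\mathcal T,\ |T|=K\}$, or $0$ if there is no such $T$.
> 4. $\tilde{\mathsf R}\gets\frac1m\big(\max_{T\in\mathcal T}\Delta(T)+\|g_{\mathcal I}\|\sqrt{8\ln(1/\gamma)}+w\sqrt{2B}\big)$.
> 5. Return $\tilde{\mathsf R}$ and $\varepsilon=2\tilde{\mathsf R}+3\sqrt{\ln(4/\gamma)/(2m)}$.

Call an algorithm an *$\alpha$-certifier* if, for every $\mu$ and $m$, it computes from $\mathcal S$ a number $\varepsilon$ such that

$$\mathsf D\le\varepsilon\le\alpha\big(\mathsf D_m(\mu)+m^{-1/2}\big)$$

with probability at least $0.9$.

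**Theorem 4.5.** *Freestyle runs in time $2^{O(\ell\ln(2\alpha)/\alpha^2)}\operatorname{poly}(m,N)$. On every sample, with probability at least $1-2\gamma$,*

$$\hat{\mathsf R}\le\tilde{\mathsf R}\le C\big(\alpha+\sqrt{\ln(1/\gamma)}\big)\hat{\mathsf R}.$$

*Moreover, $\mathsf D\le\varepsilon$ with probability at least $1-3\gamma$ over $\mathcal S$ and $\sigma$. For $\gamma=0.01$, Freestyle is a $C\alpha$-certifier.*

*Proof.* Let $R_K=\mathbb E\max_{T\in\mathcal T}\Delta(T)\le m\hat{\mathsf R}$. An itemset with zero support has the same discrepancy as $\mathcal I$. Every other itemset is within distance $w$ of a member of $\mathcal T$, by Thm. 4.4. So (F1) gives $m\hat{\mathsf R}\le R_K+w\sqrt{2B}$. By (F2), with probability at least $1-2\gamma$,

$$m\hat{\mathsf R}\le m\tilde{\mathsf R}\le R_K+2\|g_{\mathcal I}\|\sqrt{8\ln(1/\gamma)}+w\sqrt{2B}.$$

We have $\|g_{\mathcal I}\|\lesssim\Lambda$ by Lemma 4.3, $w\sqrt{2B}\lesssim\alpha\Lambda$ by Thm. 4.4, and $\Lambda\lesssim m\hat{\mathsf R}$ by Thm. 4.1. This proves the ratio. The claims about $\varepsilon$ follow from (F3) and Markov's inequality for $\hat{\mathsf R}$.

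Finally, $|\mathcal T|\le1+m(eB/K)^K$. This is polynomial if $K=1$, and at most $1+m(e\alpha^2)^{2B/\alpha^2}$ otherwise. ∎

For example, take $m=k^2$ transactions and $k+1$ items. One item is missing from half of the transactions, and each other item is missing from one further transaction of its own. The ERA is $\Theta(m^{-1/2})$, while the VC-dimension and Massart bounds are $\Omega(m^{-1/4})$. MCRapper, with high probability, enumerates $2^k$ itemsets of frequency at least $1-1/k$. With $K=2$, Freestyle has $w\le\sqrt k$ and returns $O(m^{-1/2})$ in polynomial time.

### 4.4 A matching lower bound

On inputs with at most $v$ items and $v$ transactions, Freestyle achieves ratio $v^c$ in time $2^{O(v^{1-2c}\ln v)}$. The exponent $1-2c$ is optimal, whether or not one uses Rademacher averages.

**Theorem 4.6.** *Assume the randomized Exponential Time Hypothesis (ETH). Fix $c\in(0,1/2)$ and $\eta\in(0,1-2c)$. On inputs with $N=m=v$, no algorithm with running time $2^{O(v^{1-2c-\eta})}$ is a $v^c$-certifier. Nor can such an algorithm return, with probability at least $0.9$ on every sample, a value in $[\hat{\mathsf R},v^c\hat{\mathsf R}]$.*

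When the error decays as $m^{-1/2}$, a ratio $\alpha$ costs a factor $\alpha^2$ in sample size. In that regime, using $r$ times more data divides the exponent of the running time by about $r$.

## 5 Applications

**The sampling error of each dataset.** Consider the itemset family and any $\mu$, for example the uniform distribution on a large dataset. For $a\in P$, let $p_{a,P}=\mathbb E_\mu[f_{P\setminus\{a\}}-f_P]$ be the probability of a near miss. Define

$$\varphi(p)=\min\{p,\sqrt{p/m}\},\qquad\Lambda_m(\mu)=\max_P\sum_{a\in P}\varphi\big(p_{a,P}(1-p_{a,P})\big).$$

As a benchmark, take the best estimator $\hat f$ that is given $\mu$ and $m$ samples from a nearby distribution $\nu$:

$$\mathsf{OPT}_m(\mu)=\inf_{\hat f}\ \sup_{\mu/2\le\nu\le2\mu}\ \mathbb E_{\mathcal S\sim\nu^m}\max_P\big|\hat f(P)-\mathbb E_\nu f_P\big|.$$

**Theorem 5.1.** *For every $\mu$ and every $m\ge1$,*

$$\frac{\Lambda_m(\mu)}{120}\;\le\;\mathsf{OPT}_m(\mu)\;\le\;4\,\mathsf D_m(\mu)\;\le\;C\ln(N+1)\Big(\Lambda_m(\mu)+\frac1m\Big).$$

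*The factor $\ln(N+1)$ cannot be replaced by $o(\ln N)$.*

Thus $m$ transactions give expected error at most $\varepsilon$ once $\Lambda_m(\mu)+1/m\le\varepsilon/(CL)$. While $\Lambda_m(\mu)>120\varepsilon$, no method achieves this error throughout the neighborhood of $\mu$.

**Beyond itemsets.** In Thm. 4.1, only items that differ on the sample need to be counted. Taking halfspaces as items gives a formula for the ERA of all convex sets on *any* $m$ points of $\mathbb R^k$, within a factor $O(\sqrt k\ln(m+1))$. The score of a polyhedron sums, over its constraints, the square root of the number of points that violate only that constraint. The real-valued bound covers, for example, the $k$-means loss over a finite set of candidate centers.

## 6 Conclusion

Near misses determine the ERA of pattern families and the sampling error of itemset frequencies, up to an unavoidable logarithm. They also lead to an essentially optimal trade-off between running time and the sharpness of a bound on the SD. We have not optimized constants or evaluated Freestyle experimentally. We leave open whether the extra factor $\sqrt{\ln(d+1)}$ is needed for real-valued families.

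## References

1. A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
2. W. Bednorz, R. Latała. On the boundedness of Bernoulli processes. *Ann. of Math.*, 2014.
3. D. Berend, A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.*, 2013.
4. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
5. J.-F. Boulicaut, A. Bykowski, C. Rigotti. Free-sets: a condensed representation of Boolean data for the approximation of frequency queries. *Data Min. Knowl. Discov.*, 2003.
6. P. Chalermsook, B. Laekhanukit, D. Nanongkai. Independent set, induced matching, and pricing: connections and tight (subexponential time) approximation hardnesses. FOCS, 2013. arXiv:1308.2617.
7. C. Cousins, M. Riondato. Sharp uniform convergence bounds through empirical centralization. NeurIPS, 2020.
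8. R. M. Dudley. *Uniform Central Limit Theorems*, 2nd ed. Cambridge, 2014.
9. V. Feldman, A. McMillan, S. Sivakumar, K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. NeurIPS, 2024.
10. D. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. Preprint, 2019.
11. D. Guo, S. Shamai, S. Verdú. Mutual information and conditional mean estimation in Poisson channels. *IEEE Trans. Inf. Theory*, 2008.
12. A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. STOC, 2011.
13. J. R. Lee. Spectral hypergraph sparsification via chaining. STOC, 2023.
14. E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. PODS, 2016.
15. M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
16. L. Pellegrina. Sharper convergence bounds of Monte Carlo Rademacher averages through self-bounding functions. arXiv:2010.12103, 2020.
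17. L. Pellegrina, C. Cousins, F. Vandin, M. Riondato. MCRapper: Monte-Carlo Rademacher averages for poset families and approximate pattern mining. KDD, 2020.
18. M. Riondato, E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. *ACM TKDD*, 2014.
19. M. Riondato, E. Upfal. Mining frequent itemsets through progressive sampling with Rademacher averages. KDD, 2015.
20. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
21. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
22. H. Toivonen. Sampling large databases for association rules. VLDB, 1996.
23. R. Zhou, C. Tian, T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. ISIT, 2022.

## A Appendix

### A.1 Missing Proofs

We work on a finite set $X$ with positive weights $\omega$ and norm $\|h\|^2=\sum_x\omega(x)h(x)^2$. Scores, $\Lambda$, $d$, and greedy orders refer to this norm. A sample is the case of unit weights. For a binary family, let $H_a=\{x:g_a(x)=1\}$ and $U_P=\bigcup_{a\in P}H_a$. The gap of $a$ in $P$ is then the indicator of the points of $H_a$ that no other item of $P$ covers.

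**Proof of Lemma 4.3.** A *$\tau$-run* is a block of consecutive greedy steps $i+1,\dots,i+k$ whose squared increments lie in $[0.8\tau,\tau]$. For such a run, let $y_j=(g_{a_{i+j}}-g_{T_i})_+$. The greedy choice at step $i+1$ gives $\|y_j\|^2\le\tau$. Let $y'$ and $y''$ be the pointwise largest and second largest of the $y_j$, with $y''=0$ if $k=1$. Then

$$\|y'\|^2+\|y''\|^2\le k\tau .$$

The function $y'=g_{T_{i+k}}-g_{T_i}$ is the sum of the $k$ nonnegative greedy increments. Hence $\|y'\|^2\ge0.8k\tau$, and so $\|y''\|^2\le0.2k\tau$.

Let $b_j$ be the gap of $a_{i+j}$ in $T_{i+k}$. These gaps have disjoint supports and sum to $y'-y''$, and each is at most the corresponding greedy increment. Therefore

$$\|b_j\|^2\le r_{i+j}^2\le\tau,\qquad\sum_j\|b_j\|^2\ge(\sqrt{0.8}-\sqrt{0.2})^2k\tau=\frac{k\tau}5.\tag{1}$$

It follows that $\Lambda\ge\sum_j\|b_j\|\ge k\sqrt\tau/5$.

For (a), assume $r_k>0$ and split the first $k$ steps into runs with $\tau_j=1.25^jr_k^2$, $j\ge1$. Then $k\le(5\Lambda/r_k)\sum_{j\ge1}0.8^{j/2}\le43\Lambda/r_k$.

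For (b), split the nonzero steps into runs with $\tau_j=0.8^jr_1^2$, $j\ge0$, of lengths $k_j$. Then

$$\|g_{T\cup Q}-g_T\|\le\sum_j\sqrt{k_j\tau_j}\le\sqrt{5\Lambda r_1}\sum_{j\ge0}0.8^{j/4}\le43\sqrt{\Lambda r_1}.\qquad∎$$

We record two consequences. First, $\|g_P\|\le43\Lambda$ for all $P\in\mathcal L$, because $r_1\le\Lambda$. Second, in a binary family, suppose that $A\subseteq U_Q$ and that $\omega(H_a\cap A)\le\tau$ for all $a\in Q$. Apply (b) on the domain $A$, with the subsets of $Q$ as the language. Writing $\operatorname{sc}_A$ for the score on this domain, we get

$$\max_{Q'\subseteq Q}\operatorname{sc}_A(Q')\ge\frac{\omega(A)}{43^2\sqrt\tau}.\tag{2}$$

The next lemma provides one distribution on the items of a pattern that covers $U_P$ well at all scales at once.

**Lemma A.1.** *Let the family be binary and $W=11\sqrt2\cdot43^2\Lambda$. For every $P\in\mathcal L$ with $U_P\ne\emptyset$, there is a distribution $\pi_P$ on $P$ such that $\pi_P(x):=\Pr_{a\sim\pi_P}(x\in H_a)$ satisfies*

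$$\omega\{x\in U_P:\pi_P(x)\le\theta\}\le W^2\theta\qquad\text{for all }\theta>0 .$$

*Proof.* It suffices to find $\pi_P$ with $\mathbb E_{a\sim\pi_P}\,\omega(H_a\cap A)\ge\omega(A)^2/W^2$ for all nonempty $A\subseteq U_P$. Indeed, for the set in the statement, the left side is at most $\theta\,\omega(A)$. By the minimax theorem, it is then enough to show that every distribution $(\lambda_A)$ on these sets has

$$v:=\max_{a\in P}\sum_A\lambda_A\frac{\omega(H_a\cap A)}{\omega(A)^2}\ge W^{-2}.$$

Note that $v>0$. Let $\kappa(a,A)=\omega(H_a\cap A)/(v\,\omega(A)^2)$, so that $\sum_A\lambda_A\kappa(a,A)\le1$ for each $a\in P$. For $x\in A$, let $a(x,A)$ minimize $\kappa(\cdot,A)$ among the items of $P$ that cover $x$. Put $x$ in $A_0$ if this minimum is less than $2$, and in $A_j$, $j\ge1$, if it lies in $[2^j,2^{j+1})$.

Let $\zeta=43^2\sqrt{2v}\,\Lambda$. By (2), for every $A'\subseteq A_j$ there is a set $Q\subseteq\{a(x,A):x\in A'\}$ with

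$$\operatorname{sc}_{A'}(Q)\ge2^{-j/2}\,\frac\Lambda\zeta\,\frac{\omega(A')}{\omega(A)}.\tag{3}$$

Since $\operatorname{sc}_{A'}(Q)\le\Lambda$, the case $j=0$ gives $\omega(A_0)/\omega(A)\le\zeta$.

Now fix $j\ge1$. If $H_a$ meets $A_j$, then $\kappa(a,A)\ge2^j$. So every $a\in P$ satisfies

$$\sum_{A:\,H_a\cap A_j\ne\emptyset}\lambda_A\le2^{-j}.\tag{4}$$

Select each $A$ with $A_j\ne\emptyset$ independently, with probability $2^{j-1}\lambda_A$, which is at most $1/2$ by (4). For a selected $A$, let $A'$ contain the points $x\in A_j$ such that $H_{a(x,A)}$ is disjoint from $\tilde A_j$ for every other selected set $\tilde A$. By (4) and the union bound, given that $A$ is selected, each $x\in A_j$ is in $A'$ with probability at least $1/2$.

For each selected $A$, take a set $Q_A$ as in (3). Its items meet $A_j$ and no other selected $\tilde A_j$. Hence the $Q_A$ are disjoint, and on $A'$ the gaps of the items of $Q_A$ do not change when the other sets are added. The union of the $Q_A$ is a subset of $P$, so $\Lambda\ge\sum_{A\text{ selected}}\operatorname{sc}_{A'}(Q_A)$. Taking expectations gives

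$$\sum_A\lambda_A\frac{\omega(A_j)}{\omega(A)}\le4\cdot2^{-j/2}\zeta .$$

Summing over $j\ge0$ yields $1\le\zeta\,(1+4/(\sqrt2-1))\le11\zeta$, that is, $v\ge W^{-2}$. ∎

**Theorem A.2.** *Let $(\xi_x)$ be i.i.d. uniform signs or i.i.d. standard Gaussians, and let $Z(h)=\sum_x\xi_x\sqrt{\omega(x)}\,h(x)$. For every binary family,*

$$\mathbb E\max_{P\in\mathcal L}Z(g_P)\lesssim\Lambda\sqrt{L\ln(d+1)} .$$

*Proof.* Assume $\Lambda>0$, so that $d\ge1$. Write $\mathsf I$ for mutual information. For a fixed $h$ and $s>0$, $\mathbb E\exp(sZ(h)-s^2\|h\|^2/2)\le1$. If $h_Y$ is determined by a finite-valued random variable $Y$, the Donsker–Varadhan inequality and an optimization over $s$ give

$$\mathbb EZ(h_Y)\le\sqrt{2\,\mathsf I(\xi;Y)\,\mathbb E\|h_Y\|^2}.\tag{5}$$

*Step 1: the channel.* Let $P=P(\xi)$ attain the maximum, and let $U=U_P$. Draw an item $a^*$ from $\pi_P$. If $U=\emptyset$, let $a^*$ be a dummy item with $H_{a^*}=\emptyset$.

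Give each point $x$ an independent exponential clock of rate $\omega(x)$. Let $Y_t$ be the set of points outside $U$ whose clock has rung by time $t$. Given $Y_t$, the ringing times of its points are independent of $(\xi,a^*)$, so the earlier sets $Y_s$ carry no further information about $(\xi,a^*)$. In particular,

$$z_t(x)=\Pr(x\notin U\mid Y_t)$$

is a martingale.

Let $V$ be $U$ or $a^*$, and let $z_t^V(x)=\Pr(x\notin U\mid Y_t,V)$. We claim that, for $t>0$,

$$\frac{\mathrm d}{\mathrm dt}\mathsf I(V;Y_t)=\sum_x\omega(x)\,\mathbb E\Big[z_t^V(x)\ln\frac{z_t^V(x)}{z_t(x)}-z^V_t(x)+z_t(x)\Big].\tag{6}$$

By the chain rule, the increase over $[t,t+\epsilon]$ is the expected relative entropy between the laws of $Y_{t+\epsilon}\setminus Y_t$ given $(Y_t,V)$ and given $Y_t$. For $x\notin Y_t$, the outcome $\{x\}$ has probability $\epsilon\omega(x)z^V_t(x)+O(\epsilon^2)$ under the first law and $\epsilon\omega(x)z_t(x)+O(\epsilon^2)$ under the second. These outcomes give the logarithmic terms, and the empty outcome gives the linear terms. Larger outcomes contribute $O(\epsilon^2)$, as the likelihood ratio is bounded. Points of $Y_t$ contribute zero to (6). The resulting right derivative is continuous in $t$, which proves the claim.

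*Step 2: two information rates.* Let $\Phi(t)=\mathsf I(U;Y_t)$. Since $z_t^U\in\{0,1\}$, (6) gives

$$\Phi'(t)=\sum_x\omega(x)\,\mathbb E\big[z_t(x)\ln(1/z_t(x))\big].$$

This is nonincreasing in $t$, by the martingale property and the concavity of $z\ln(1/z)$.

For $V=a^*$, every bracket in (6) is nonnegative, and $z_t^V=0$ on $H_{a^*}\subseteq U$. So the derivative is at least

$$e(t):=\mathbb E\sum_{x\in H_{a^*}}\omega(x)z_t(x)=\mathbb E\sum_{x\in U}\omega(x)\pi_P(x)z_t(x).$$

The item $a^*$ takes at most $N+1$ values, hence $\int_0^\infty e(t)\,\mathrm dt\le L$.

*Step 3: comparing the rates.* The inequality $s\ln(1/s)\le1-s$ at $s=z^{1/3}$ gives $z\ln(1/z)\le3(1-z)z^{2/3}$. As $1-z_t(x)=\Pr(x\in U\mid Y_t)$,

$$\Phi'(t)\le3\,\mathbb E\sum_{x\in U}\omega(x)z_t(x)^{2/3}.$$

Fix $\theta>0$. By Lemma A.1, the points with $\pi_P(x)\le\theta$ contribute at most $W^2\theta$ to the sum. At the other points, Young's inequality gives

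$$z_t(x)^{2/3}\le\frac23\,\frac{\pi_P(x)z_t(x)}\theta+\frac13\Big(\frac\theta{\pi_P(x)}\Big)^2 .$$

By Lemma A.1 again, the weighted sum of $(\theta/\pi_P(x))^2$ over these points is at most $\sum_{k\ge0}4^{-k}\,2^{k+1}W^2\theta=4W^2\theta$. Thus $\Phi'(t)\le3(3W^2\theta+e(t)/\theta)$. Optimizing over $\theta$ yields $\Phi'(t)^2\le108W^2e(t)$, and so

$$\int_0^\infty\Phi'(t)^2\,\mathrm dt\lesssim\Lambda^2L.\tag{7}$$

In particular, $t\,\Phi'(t)\le\Phi(t)\lesssim\Lambda\sqrt{Lt}$.

*Step 4: chaining.* Let $u_t=1-z_t=\mathbb E[g_P\mid Y_t]$. Then

$$\mathbb E\|g_P-u_t\|^2=\sum_x\omega(x)\,\mathbb E[z_t(x)(1-z_t(x))]\le\Phi'(t).$$

By orthogonality of martingale increments, $\mathbb E\|u_{t'}-u_t\|^2\le\Phi'(t)$ for $t'>t$ as well. Set $t_j=4^jL/\Lambda^2$ and $J=\lceil\log_2d\rceil$. We apply (5) to each term of

$$g_P=u_{t_0}+\sum_{j=1}^J(u_{t_j}-u_{t_{j-1}})+(g_P-u_{t_J}).$$

For the first term, the information is $\Phi(t_0)\lesssim L$ and $\mathbb E\|u_{t_0}\|^2\le\mathbb E\|g_P\|^2\lesssim\Lambda^2$. For the last, the information is $\mathsf I(\xi;U,Y_{t_J})=\mathsf I(\xi;U)\le dL$, and $\Phi'(t_J)\lesssim\Lambda^22^{-J}\le\Lambda^2/d$. Each of the two contributes $O(\Lambda\sqrt L)$.

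The $j$-th middle term contributes at most

$$\sqrt{2\Phi(t_j)\Phi'(t_{j-1})}\le\sqrt8\,\Phi(t_j)/\sqrt{t_j}.$$

By the monotonicity of $\Phi$, Hardy's inequality, and (7),

$$\sum_j\frac{\Phi(t_j)^2}{t_j}\le\frac43\sum_j\int_{t_j}^{4t_j}\frac{\Phi(t)^2}{t^2}\,\mathrm dt\le\frac{16}3\int_0^\infty\Phi'(t)^2\,\mathrm dt\lesssim\Lambda^2L .$$

By Cauchy–Schwarz, the middle terms contribute $O(\Lambda\sqrt{JL})$ in total. ∎

**Proof of Thm. 4.1.** The binary upper bound is Thm. A.2.

For the real-valued upper bound, take a free $P$ with greedy prefixes $T_k$, and set $T_k=P$ for $k>|P|$. By Lemma 4.3(a), for $k<|P|$,

$$\|g_{T_{2k}}-g_{T_k}\|^2\le kr_{k+1}^2\lesssim\Lambda^2/k.$$

As $P$ varies, there are at most $(N+1)^{2k}$ such differences. By (F1), their expected maximum discrepancy is $O(\Lambda\sqrt L)$, and the same holds for $g_{T_1}$. Sum over the powers of two $k<d$.

For the lower bound, fix $P\in\mathcal L$ with gaps $b_a$, and let $Q=\{a\in P:\langle\sigma,b_a\rangle>0\}\in\mathcal L$. If all gaps vanish at $s_i$, then $Q$ is independent of $\sigma_i$, and $\mathbb E\,\sigma_ig_Q(s_i)=0$. If $b_a(s_i)>0$, write

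$$g_Q(s_i)=g_{Q\setminus\{a\}}(s_i)+\mathbb 1(a\in Q)\big(g_{Q\cup\{a\}}(s_i)-g_{Q\setminus\{a\}}(s_i)\big).$$

The last difference is at least $b_a(s_i)$. The set $Q\setminus\{a\}$ is independent of the signs on the support of $b_a$, and $\mathbb E[\sigma_i\mathbb 1(a\in Q)]\ge0$. So $\mathbb E\,\sigma_ig_Q(s_i)\ge b_a(s_i)\,\mathbb E[\sigma_i\mathbb 1(a\in Q)]$. Summing over $i$ and using Khintchine's inequality $\mathbb E|\langle\sigma,b\rangle|\ge\|b\|/\sqrt2$,

$$m\hat{\mathsf R}\ge\mathbb E\,\Delta(Q)\ge\sum_a\mathbb E\langle\sigma,b_a\rangle_+\ge\frac{\operatorname{sc}(P)}{2\sqrt2}.\qquad∎$$

**Proof of Thm. 4.2.** Let $X_0$ be a one-point poset. The poset $X_{J+1}$ consists of two incomparable *columns*, each made of a copy of $X_J$ placed entirely above another copy. Index both items and transactions by $X_J$, and let transaction $x$ miss item $a$ iff $x\le a$. The sets $U_P$ are exactly the down-sets. Let $\Lambda^{(J)}$ and $R^{(J)}$ be the values of $\Lambda$ and $m\hat{\mathsf R}$.

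Consider the score of a pattern within one column of $X_{J+1}$. With no item in the upper copy, it is at most $\Lambda^{(J)}$. With exactly one, the lower items have zero gap, so it is at most $\sqrt{2\cdot4^J}$. With two or more, all gaps vanish on the lower copy, so it is at most $\Lambda^{(J)}$. By induction, $\Lambda^{(J)}\le\sqrt2\cdot2^J$.

In one column, let $S_1,S_2$ be the sums of the signs in the lower and upper copy, and let $V_1,V_2$ be their largest down-set sums. Let $E$ be the event $S_1+S_2>0$. On $E$, choose the whole lower copy and the best down-set of the upper one. Otherwise choose the best down-set of the lower copy. The event $E$ is symmetric in the two copies, so the expected value is

$$\mathbb E[\mathbb 1_E(S_1+V_2)+\mathbb 1_{E^c}V_1]=R^{(J)}+\tfrac14\mathbb E|S_1+S_2|\ge R^{(J)}+2^J/4 .$$

Hence $R^{(J+1)}\ge2R^{(J)}+2^{J+1}/4$, and $R^{(J)}\ge J2^J/4$. ∎

**Proof of Thm. 5.1.** Let $X$ be the support of $\mu$, with $\omega=\mu$. Write $\lambda=\Lambda_m(\mu)$, $\lambda^+=\lambda+1/m$, and $\|\rho\|_{\mathcal F}=\max_P|\int f_P\,\mathrm d\rho|$.

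*First inequality.* Assume $\lambda>0$, and let $P$ attain it. Let $E_1,E_2,\dots$ be its near-miss events, in order of decreasing probability. Consider two systems of disjoint pairs: the single pair $(E_1,E_1^c)$, and the pairs $(E_{2j-1},E_{2j})$. Let $q_j$ be the smaller probability in pair $j$, and discard pairs with $q_j=0$. Since

$$\lambda\le\varphi\big(\min\{\mu(E_1),\mu(E_1^c)\}\big)+2\sum_j\varphi(\mu(E_{2j})),$$

one of the systems has $\sum_j\varphi(q_j)\ge\lambda/3$. We use that one.

Let $\eta_j=\varphi(q_j)/4$. For a sign vector $s$, define $\nu_s$ by moving mass $s_j\eta_j$ from the second event of pair $j$ to the first, rescaling $\mu$ within each event. Then $\frac34\mu\le\nu_s\le\frac54\mu$, and

$$\|\nu_s-\nu_{s'}\|_{\mathcal F}\ge\sum_{j:s_j\ne s_j'}\eta_j.$$

For the first system, this holds because $\mathbb 1_{E_1}$ is a difference of two members of $\mathcal F$. For the second, use the sub-pattern $Q$ of the items whose events have more mass under $\nu_s$ than under $\nu_{s'}$. The set $U_Q$ contains these events and is disjoint from the others.

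If $s$ and $s'$ differ only in coordinate $j$, then $\chi^2(\nu_s\|\nu_{s'})\le\frac{32}3\eta_j^2/q_j\le\frac2{3m}$. By Pinsker's inequality, the laws of the two samples are within total variation $0.6$. We conclude by Assouad's argument. Draw $s$ uniformly, and round any estimate to a nearest $\nu_{\hat s}$, which at most doubles its error. Each $\hat s_j$ is wrong with probability at least $0.2$. So the expected error is at least $\sum_j\eta_j/10\ge\lambda/120$.

*Second inequality.* We show that $\mathsf D_m(\nu)\le4\mathsf D_m(\mu)$ whenever $\nu\le2\mu$. Sample from $\mu$ by tossing a fair coin between $\nu$ and $\nu'=2\mu-\nu$ for each point, and let $M$ count the points from $\nu$. Then

$$\sum_i(\delta_{s_i}-\mu)=G+G'+(M-m/2)(\nu-\nu'),$$

where $G$ and $G'$ are the centered sums of the two groups. Averaging out $G'$, or both $G$ and $G'$, cannot increase the expected norm. The triangle inequality then gives $\mathbb E\|G\|_{\mathcal F}\le2m\mathsf D_m(\mu)$. By Jensen's inequality $\mathsf D_k(\nu)$ is nonincreasing in $k$, so $\mathbb E\|G\|_{\mathcal F}\ge\mathbb E[M]\,\mathsf D_m(\nu)=\frac m2\mathsf D_m(\nu)$.

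*Third inequality.* Assume $m\ge2$. For a collection $\mathcal G$ of events, let $\operatorname{dev}(\mathcal G)$ be the expected maximum deviation of their sample frequencies. If their indicators have variance at most $v$, Bernstein's inequality gives

$$\operatorname{dev}(\mathcal G)\lesssim\sqrt{v\ln(2|\mathcal G|)/m}+\ln(2|\mathcal G|)/m.\tag{8}$$

If $\emptyset\in\mathcal G$, then, with $Z$ the Gaussian process of Thm. A.2,

$$\operatorname{dev}(\mathcal G)\lesssim m^{-1/2}\,\mathbb E\max_{A\in\mathcal G}Z(\mathbb 1_A)+\ln(2|\mathcal G|)/m.\tag{9}$$

This is the generic chaining bound $\gamma_2(\mathcal G,L^2)/\sqrt m+\gamma_1(\mathcal G,L^\infty)/m$, combined with the majorizing measure theorem and $\gamma_1\lesssim\ln(2|\mathcal G|)$ [21, Chs. 2 and 9].

Consider a $\tau$-run of length $k$ whose squared increments are at most $1/2$. Its gaps have probabilities $p\le\min\{\tau,1/2\}$, so $\varphi(p(1-p))\ge p\,\varphi(\tau)/(2\tau)$ by concavity. By (1),

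$$k\,\varphi(\tau)\le10\lambda.\tag{10}$$

This applies to any run that excludes the first step, since $r_1^2+r_2^2\le1$.

For a nonempty $P$, let $a$ be its first greedy item. Let $T$ consist of $a$ and all the later items with $r_k^2\ge1/m$. Using (10) with $\tau=1.25^j/m$, $j\ge1$, gives $|T|\le\kappa:=1+85\lambda m\lesssim m\lambda^+$. We split $U_P$ into $H_a$, $U_T\setminus H_a$, and $U_P\setminus U_T$, and bound each of the three resulting collections by $CL\lambda^+$.

1. The indicator of $H_a$ has a variance $v$ with $\varphi(v)\le\lambda$, so $\sqrt{v/m}\le\lambda^+$. Apply (8).

2. Fix $a$. On the domain $X\setminus H_a$, take the language of all sets $Q$ of at most $\kappa$ items $b\ne a$ with $\mu(H_b\setminus H_a)\le1/2$. It contains $T\setminus\{a\}$. The gap of $b$ in $Q$ has probability $p=p_{b,Q\cup\{a\}}\le1/2$, and $\sqrt p\le2\sqrt m\,\varphi(p(1-p))+m^{-1/2}$. So this language has index at most $2\sqrt m\,\lambda+\kappa/\sqrt m\lesssim\sqrt m\,\lambda^+$.

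   By Thm. A.2, its expected Gaussian maximum is $O(L\sqrt m\,\lambda^+)$. Its members have norm $O(\sqrt m\,\lambda^+)$, so by Gaussian concentration the maximum over $a$ adds $O(\sqrt{Lm}\,\lambda^+)$. There are at most $(N+1)^{\kappa+1}$ sets in all. Apply (9).

3. Let $O_T$ be the union of all the sets $H_b\setminus U_T$ of probability less than $1/m$. It contains $U_P\setminus U_T$. Order these items greedily over $T$. By (10), each run with $\tau=0.8^j/m$ adds probability at most $10\lambda$. After $O(L)$ runs, the squared increments are at most $1/(Nm)$, and the remaining steps add at most $1/m$. Thus $\mu(O_T)\lesssim L\lambda^+$.

   The deviation of any subset of $O_T$ is at most $\mu(O_T)$ plus the deviation of $O_T$. Apply (8) to the at most $(N+1)^\kappa$ sets $O_T$.

*Optimality of the logarithm.* Let $\mu$ be uniform on the sample of Thm. 4.2. Then $\sqrt m\,\Lambda_m(\mu)\le\sqrt2$. By the central limit theorem and Jensen's inequality,

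$$\liminf_{m\to\infty}\sqrt m\,\mathsf D_m(\mu)\ge\mathbb E\max_PZ(g_P)-1\ge\sqrt{2/\pi}\,J/4-1.\qquad∎$$

**Proof of Thm. 4.6.** We use [6, Thm. 1.3] in the following form. Under the randomized ETH, for fixed $\beta\in(0,1)$ and $\zeta>0$, the size of a maximum induced matching in a $v$-vertex bipartite graph cannot be approximated within a factor $v^\beta$ in time $2^{O(v^{1-\beta-\zeta})}$. The proof in [6] is a randomized gap reduction, so it applies to randomized algorithms that only estimate the size.

Take such a graph, with at least one edge, and pad both sides to $v$ vertices with isolated ones. The left vertices are the items. Each right vertex is a transaction that misses exactly its neighbors. An itemset is free iff it is the left side of an induced matching, so the optimum is $d$.

Either algorithm in the statement yields, with probability at least $0.8$, a number $Y$ with

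$$d/C\le Y\le Cv^c\sqrt{vd\ln v}.\tag{11}$$

For an ERA approximation, multiply the output by $v$. The lower bound follows from Thm. 4.1 and $\Lambda\ge d$, and the upper bound from (F1).

For a certifier, run it on $v$ transactions drawn from the uniform distribution $\mu$ on the right side, and set $Y=v\varepsilon+2\sqrt v$. Hoeffding's inequality gives $\mathsf D_v(\mu)\lesssim\sqrt{d\ln v/v}$, hence the upper bound. The lower bound is trivial if $d=1$. If $d\ge2$, the near-miss probabilities of a largest free itemset lie in $[1/v,1-1/v]$. So $\Lambda_v(\mu)\ge d/(2v)$, and $\mathsf D_v(\mu)\gtrsim d/v$ by Thm. 5.1. By McDiarmid's inequality, $\mathsf D\ge\mathsf D_v(\mu)-2/\sqrt v$ except with probability $e^{-8}$. This proves (11).

Let $\beta=2c+\eta/2$, and let $v$ be large. If $Y\ge v^{1-\eta/4}$, then (11) determines $d$ within a factor $C^3v^{1+2c}\ln v/Y\le v^\beta$. Otherwise $d\le Cv^{1-\eta/4}$. In this case, test all itemsets of size at most $k=\lceil Cv^{1-\beta-\eta/4}\rceil$ for freeness. This finds $\min\{d,k\}$, which is within a factor $v^\beta$ of $d$. The total time is $2^{O(v^{1-\beta-\eta/5})}$, a contradiction. ∎
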